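# EXCEPTIONAL INSTANTS IN THE MAXIMUM PRINCIPLE FOR DISCRETE-TIME OPTIMAL CONTROL ON INFINITE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weakly overtaking optimal processes in discrete-time problems with continuously differentiable data and nonconvex control sets. Aseev, Krastanov and Veliov proved that, under a summability assumption, the local maximum condition holds on the whole Bouligand tangent cone, convex or not. We determine what remains of this property without summability. Suppose that the control sets are tame, for instance closed and semialgebraic, or finite unions of closed convex sets. If the linearized dynamics is invertible, some nontrivial multiplier satisfies the condition on the whole cone at all instants except at most $n$, the dimension of the state. More generally, under an assumption on the tail of the problem, the number of exceptions is at most the dimension of the set of adjoint sequences allowed by a transversality condition. The multiplier can also be required to satisfy, at every instant, either Boltyanskii's condition for prescribed tents or the limiting normal cone condition. For arbitrary control sets, the version with tents holds for the directions tangent to arcs. Examples show that the bound is attained, and that for general compact control sets the Bouligand condition may fail at every instant.

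*2020 Mathematics Subject Classification.* 49K21, 93C55, 49J53.

*Key words and phrases.* Discrete-time control systems, infinite horizon, maximum principle, nonconvex tangent cones, transversality conditions.

## 1. Introduction

Economic decisions are often subject to constraints of the "either–or" kind: a firm runs one of several technologies, or only a few policy instruments may be used at once. The control sets are then nonconvex, and so are their tangent cones at the points where the alternatives meet. In continuous time, needle variations nevertheless give the maximum condition on the whole control set for almost every time. In discrete time there are no needle variations, and it is not clear what should replace the words "almost every".

We consider the problem

$$\sum_{k=0}^\infty g(k,x_k,u_k)\to\max,\qquad x_{k+1}=f(k,x_k,u_k),\quad u_k\in U_k,$$

with a given $x_0\in\mathbb R^n$ and continuously differentiable $f,g$. The Hamiltonian is $H=\lambda g+\psi f$, where $\psi$ is a row vector. Along a weakly overtaking optimal process, the local maximum condition reads

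$$H'_u(k,x_k^*,u_k^*,\psi_{k+1},\lambda)\,v\le 0\quad\text{for every } v\in T_{U_k}(u_k^*),\tag{1.1}$$

where $T_{U_k}$ is the Bouligand tangent cone.

S. M. Aseev, M. I. Krastanov and V. M. Veliov [2] proved (1.1) for all $k$, with $\lambda=1$ and with $\psi_k$ given by an explicit series, the discrete counterpart of the formula in [3]. Their Assumption A requires the effect of a small change of the state on future payoffs to be summable, locally uniformly. A related result for interior controls is given in [8].

The sets $U_k$ in [2] are arbitrary, so the cone in (1.1) need not be convex. This is possible because, under Assumption A, it suffices to change the control at a single instant. Without that assumption one steers the perturbed trajectory back to the optimal one, as H. Halkin did in [12], and this combines variations at several instants. The known principles of this type use a convex approximating cone, or *tent*, in place of $T_{U_k}$ (see [7], and [5, 6] for infinite horizons). On finite horizons one can also use the limiting normal cone (see [18]). For nonconvex sets both conditions are in general weaker than (1.1).

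Call an instant $k$ *exceptional* for a multiplier $(\lambda,\psi)$ if (1.1) fails at $k$. We ask how many exceptional instants are unavoidable when Assumption A is dropped. For tame control sets, defined in Section 2, the answer is at most one for each degree of freedom that the transversality condition leaves to the adjoint sequence. In particular, some nontrivial multiplier has at most $d$ exceptional instants in each of the following cases.

- (a) Assumption A holds, and $d=0$, as in [2].
- (b) The matrices $f'_x$ along the process are invertible, and $d=n$. Nothing is assumed about growth or convergence.
- (c) The problem is autonomous with a discount factor in $(0,1]$, the process converges to a point of the open domain of the data, and $d$ is the number of eigenvalues of $f'_x$ at that point with modulus at least one. The formula of [2] remains valid in the exponentially stable directions.
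- (d) The matrices $f'_x$ are invertible, the gradients of the truncated payoffs with respect to the state are locally uniformly bounded, and $d$ is the dimension of the convex hull of their limit points. Here $\lambda=1$.

Nothing classical is lost at the exceptional instants. The multiplier can be chosen to satisfy at all instants the condition for prescribed tents (Theorem 2.2), or the limiting normal condition (Theorem 2.4). Theorem 2.2 applies to arbitrary control sets, with the cone of directions tangent to arcs in place of $T_{U_k}$.

The closest earlier result we know is H. Gfrerer's strong M-stationarity [10] for finite-dimensional programs with complementarity constraints. Under a constraint qualification, it imposes the signs of strong stationarity on the degenerate pairs belonging to a maximal linearly independent working set, which bounds the number of exceptions by a rank defect. We treat general sets and an infinite horizon, and use no constraint qualification.

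The form of the conclusion recalls the Shapley–Folkman lemma [19] and the colorful Carathéodory and Helly theorems [4, 15]. The use of connectivity in the proof of Theorem 2.2 follows ideas of [1, 15]. Lemma 2.3 is an asymptotic Sard theorem in the spirit of [17]. The transversality condition in case (d) is the discrete form of one obtained by D. V. Khlopin [16] in continuous time.

Section 2 states the problem, proves the results and discusses the assumption. Section 3 contains three examples.

## 2. The control problem and the maximum principle

Let $\mathbb N=\{0,1,\dots\}$, let $G\subset\mathbb R^n$ be open, and let $U_k\subset\mathbb R^m$ be nonempty sets contained in open sets $\tilde U_k$. The functions $f(k,\cdot,\cdot)$ and $g(k,\cdot,\cdot)$, with values in $\mathbb R^n$ and $\mathbb R$, are of class $C^1$ on $G\times\tilde U_k$. A process $(\mathbf u,\mathbf x)$ is *admissible* if it starts from the given $x_0$ and

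$$x_k\in G,\quad u_k\in U_k,\quad x_{k+1}=f(k,x_k,u_k),\qquad k\in\mathbb N.$$

Put $J^\omega(\mathbf u,\mathbf x)=\sum_{k=0}^\omega g(k,x_k,u_k)$.

**Definition 2.1.** An admissible process $(\mathbf u^*,\mathbf x^*)$ is *weakly overtaking optimal* if every admissible process $(\mathbf u,\mathbf x)$ satisfies

$$\liminf_{\omega\to\infty}\big(J^\omega(\mathbf u,\mathbf x)-J^\omega(\mathbf u^*,\mathbf x^*)\big)\le0.$$

We fix such a process. Let $A_k,B_k,a_k,b_k$ be the values of $f'_x,f'_u,g'_x,g'_u$ at $(k,x_k^*,u_k^*)$. Put $Z_{s,k}=A_{s-1}\cdots A_k$ and $Z_{k,k}=I$. Let $x_s^{k,\xi}$, $s\ge k$, be the trajectory generated by $\mathbf u^*$ from the state $\xi$ at time $k$, and let

$$J_k^\omega(\xi)=\sum_{s=k}^\omega g(s,x_s^{k,\xi},u_s^*).$$

For a subspace $E\subset\mathbb R^n$, $E^\perp$ denotes the space of row vectors vanishing on $E$.

**Assumption B.** There is $k_0\ge1$ such that for every $k\ge k_0$ the following objects are given: a $C^1$ submanifold $W_k\subset G$ through $x_k^*$, with tangent space $E_k$ at that point, and a nonempty compact convex set $\Sigma_k$ of row vectors. They satisfy two conditions.

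(B1) For $\xi\in W_k$ the trajectory $x^{k,\xi}$ stays in $G$ forever, and, as $\xi\to x_k^*$ in $W_k$,

$$\liminf_{\omega\to\infty}\big(J_k^\omega(\xi)-J_k^\omega(x_k^*)\big)\ge\min_{p\in\Sigma_k}p(\xi-x_k^*)-o(|\xi-x_k^*|).$$

(B2) With $P_k=\Sigma_k+E_k^\perp$, the map $p\mapsto pA_k+a_k$ is a bijection of $P_{k+1}$ onto $P_k$.

By (B2), the convex sets $P_k$ have a common dimension, which we denote by $d$. Thus $0\le d\le n$. Lemma 2.7 verifies the assumption in cases (a)–(d) of the introduction.

A *multiplier* is a pair $(\lambda,\psi)$, with $\lambda\ge0$ and $\psi=\{\psi_k\}_{k\ge1}$, satisfying the adjoint equation and the transversality condition

$$\psi_k=\psi_{k+1}A_k+\lambda a_k\quad(k\ge1),\qquad \psi_k\in\lambda\Sigma_k+E_k^\perp\quad(k\ge k_0).\tag{2.1}$$

We write

$$h_k=\lambda b_k+\psi_{k+1}B_k,$$

which is the derivative of the Hamiltonian in (1.1).

Let $\Lambda_k=\{(\lambda,p):\lambda\ge0,\ p\in\lambda\Sigma_k+E_k^\perp\}$. This is the closed convex cone generated by $\{1\}\times P_k$, so its span has dimension $d+1$. By (B2), the linear map $(\lambda,p)\mapsto(\lambda,pA_k+\lambda a_k)$ is an isomorphism of the span of $\Lambda_{k+1}$ onto that of $\Lambda_k$, and it takes one cone onto the other. Hence each element of $\Lambda_N$, $N\ge k_0$, equals $(\lambda,\psi_N)$ for exactly one multiplier. The multipliers therefore form a closed cone in a space of dimension $d+1$. A nonzero multiplier has $(\lambda,\psi_k)\ne0$ for all $k\ge k_0$.

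We use the following cones for a set $U$ and a point $u\in U$.

- The Bouligand cone $T_U(u)$ consists of the limits of $(u_j-u)/t_j$, where $u_j\in U$ and $t_j\downarrow0$. Its polar is $\hat N_U(u)$.
- The limiting normal cone $N_U(u)$ consists of the limits of $q_j\in\hat N_U(u_j)$, where $u_j\to u$ in $U$.
- A convex cone $K\ni0$ is a *tent* of $U$ at $u$ if for any $w_1,\dots,w_r\in K$ there are $\delta>0$ and a continuous map $\phi:[0,\delta]^r\to U$ with $\phi(t)=u+\sum t_iw_i+o(|t|)$. The cone $\{0\}$ is always a tent.
- A vector $w$ is an *arc direction* if there is a continuous $\phi:[0,\delta]\to U$ with $\phi(t)=u+tw+o(t)$. The closure of the set of arc directions is $R_U(u)$.

The cone $R_U(u)$ contains every tent and is contained in $T_U(u)$. It need not be convex.

We call $U$ *tame* if it is a finite union of closed sets, each of which is convex or definable in an o-minimal structure on the real field (for example, semialgebraic). For tame sets $R_U(u)=T_U(u)$. Indeed, for a convex piece one uses segments. For a definable piece one applies the curve selection lemma to the set of pairs $(|u'-u|,(u'-u)/|u'-u|)$, where $u'\neq u$ ranges over the piece. All facts on definable sets used in this paper are in [9, Chapters 3, 6, 7].

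**Theorem 2.2.** *Let $(\mathbf u^*,\mathbf x^*)$ be weakly overtaking optimal and let Assumption B hold. For each $k$ let $K_k$ be a tent of $U_k$ at $u_k^*$. Then there is a nonzero multiplier such that*

(i) *$h_kw\le0$ for all $w\in K_k$ and all $k\in\mathbb N$;*

(ii) *$h_kw\le0$ for all $w\in R_{U_k}(u_k^*)$, for all $k\in\mathbb N$ with at most $d$ exceptions.*

*In particular, if the sets $U_k$ are tame, (1.1) fails at no more than $d$ instants.*

*Proof. Step 1: reduction to a map into $\mathbb R^{d+1}$.* Fix $N\ge k_0$. Near $x_N^*$ the manifold $W_N$ is a graph over its tangent space. Hence there is a $C^1$ map $\rho$, defined near $x_N^*$, such that $\rho(x_N^*)=0$, $\rho'(x_N^*)=I$, and $\rho(\xi)\in E_N$ exactly when $\xi\in W_N$.

For small $v_0,\dots,v_{N-1}$, let $x_N(v)$ be the state produced by the controls $u_k^*+v_k$, and let $y(v)$ be the corresponding increment of $J^{N-1}$. Define the column vector $F(v)=(y(v),\rho(x_N(v)))\in\mathbb R^{1+n}$. For any solution of the adjoint equation, the chain rule gives

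$$(\lambda,\psi_N)\,F'_{v_k}(0)=h_k,\qquad k<N.\tag{2.2}$$

The cone of vectors on which all elements of $\Lambda_N$ are nonnegative is

$$C=\Big\{(\eta,w):\ w\in E_N,\ \ \eta+\min_{p\in\Sigma_N}pw\ge0\Big\}.$$

Let $Q$ be a matrix whose $d+1$ rows form a basis of the span of $\Lambda_N$. Then $C+\ker Q=C$. Put

$$V_k=U_k-u_k^*\ \ (k<N),\qquad V_N=C,\qquad V=V_0\times\dots\times V_N,$$

and, for $v=(v_0,\dots,v_N)$ near zero,

$$\Phi(v)=Q\big(F(v_0,\dots,v_{N-1})-v_N\big),\qquad D_k=\Phi'_{v_k}(0).$$

Let $e_0=(1,0)\in\mathbb R^{1+n}$ and $z_0=Qe_0$. Then $z_0\ne0$. We claim that for each $M>0$ and all sufficiently small $\eta>0$,

$$\Phi(v)\ne\eta z_0\quad\text{whenever } v\in V,\ |v|\le M\eta.\tag{2.3}$$

Indeed, equality implies $F(v)-\eta e_0\in C$. Thus $x_N(v)\in W_N$ and

$$y(v)+\min_{p\in\Sigma_N}p\,\rho(x_N(v))\ge\eta.$$

Continue the perturbed control by $u_k^*$ for $k\ge N$. By (B1) the resulting process is admissible. Since $x_N(v)-x_N^*=O(\eta)$, (B1) also shows that the lower limit in Definition 2.1 is at least $\eta-o(\eta)$. This is positive for small $\eta$, contrary to optimality.

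*Step 2: a multiplier for the first $N$ instants.* In this step only, let $K_N$ denote $C$, which is a tent of $V_N$ at zero. We show that some row vector $\nu$ in the unit sphere $S^d\subset\mathbb R^{d+1}$ satisfies

$$\begin{aligned}&\nu D_k\le0\ \text{ on } K_k&&\text{for all }k\le N,\\ &\nu D_k\le0\ \text{ on }R_{V_k}(0)&&\text{for all but at most $d$ indices }k\le N.\end{aligned}\tag{2.4}$$

Suppose not. Call a pair $(k,w)$ *basic* if $w\in K_k$, and *extra* if $w$ is an arc direction of $V_k$ at zero. We regard the two kinds of pairs as distinct objects, even if $k$ and $w$ coincide. For a pair $i=(k,w)$ put $c_i=D_kw$.

For each $\nu\in S^d$ there is a set $I$ of pairs such that $\nu c_i>0$ for all $i\in I$, and $I$ consists either of one basic pair or of $d+1$ extra pairs with distinct indices $k$. The same set $I$ serves in a neighborhood of $\nu$. By compactness, there is a triangulation of $S^d$ in which each vertex $z$ has such a set $I(z)$, serving on all simplices that contain $z$.

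Define a finite simplicial complex $\mathcal K$ whose vertices are the pairs in these sets. A set of pairs is a simplex if, for every $k$, its members with index $k$ either are all basic or consist of a single extra pair. Thus $\mathcal K$ is the join of its parts with indices $0,\dots,N$. We identify its points with their vectors of barycentric coordinates.

For a simplex $\tau$ of the triangulation, let $\mathcal K(\tau)$ be the subcomplex of $\mathcal K$ induced by the union of the sets $I(z)$ over the vertices $z$ of $\tau$. It increases with $\tau$. If all its vertices are basic, it is a simplex. Otherwise it is a join of at least $d+1$ nonempty complexes. A join of $r$ nonempty complexes is $(r-2)$-connected (see [20, Section 4.4]). In both cases, therefore, every continuous map of a sphere of dimension less than $d$ into $\mathcal K(\tau)$ extends to the ball.

By induction over the skeleta of $S^d$, we obtain a continuous map $\sigma:S^d\to\mathcal K$ with $\sigma(\tau)\subset\mathcal K(\tau)$ for every $\tau$. If $\nu\in\tau$, then $\nu c_i>0$ for all vertices $i$ of $\mathcal K(\tau)$. Hence, by compactness, there is $\kappa>0$ such that

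$$\nu\sum_i\sigma_i(\nu)c_i\ge\kappa,\qquad\nu\in S^d.\tag{2.5}$$

For each $k$, choose a map into $V_k$ as in the definition of a tent, for the basic pairs with index $k$. Choose also an arc in $V_k$ for each extra pair with index $k$. Let $t=(t_i)$ be a small nonnegative multiple of a point of $\mathcal K$. Define $\Theta_k(t)$ as the sum of the values of these maps at the corresponding coordinates of $t$. At most one summand is nonzero, so $\Theta_k(t)\in V_k$. The map $\Theta=(\Theta_0,\dots,\Theta_N)$ is continuous, and

$$\Theta(t)=O(|t|),\qquad\Phi(\Theta(t))=\sum_it_ic_i+o(|t|).$$

For small $\zeta\in\mathbb R^{d+1}$ put $\Psi(\zeta)=\Phi\big(\Theta(|\zeta|\,\sigma(\zeta^T/|\zeta|))\big)$, with $\Psi(0)=0$. This map is continuous. By (2.5), $\zeta^T\Psi(\zeta)\ge\kappa|\zeta|^2/2$ near zero.

Let $\eta>0$ be small and $r=4\eta|z_0|/\kappa$. Then $\zeta^T(\Psi(\zeta)-\eta z_0)>0$ on the sphere $|\zeta|=r$. By Brouwer's theorem, $\Psi(\zeta)=\eta z_0$ for some $\zeta$ with $|\zeta|<r$. The corresponding point of $V$ has norm $O(\eta)$, which contradicts (2.3). This proves (2.4).

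Now put $(\lambda,\psi_N)=\nu Q\ne0$. Since $D_N=-Q$, the first line of (2.4) for $k=N$ says that this vector is nonnegative on $C$. By the bipolar theorem it belongs to $\Lambda_N$, so it defines a nonzero multiplier. By (2.2), $\nu D_k=h_k$ for $k<N$. Thus (i) and (ii) hold for the instants $k<N$.

*Step 3: passage to the limit.* Normalize these multipliers by $|(\lambda,\psi_{k_0})|=1$. Along a subsequence $N\to\infty$ they converge termwise to a nonzero multiplier, which satisfies (i). Suppose that the limit violates (ii) at $d+1$ instants. The violations are strict inequalities, so they persist for all large $N$ in the subsequence. This contradicts Step 2. □

A limiting normal cone need not be contained in the polar of a given tent, nor contain it. To retain the limiting normal condition we use a different argument, based on the following lemma.

**Lemma 2.3.** *Let $U\subset\mathbb R^m$ be tame and $0\in U$. Let $\Gamma$ be the set of pairs $(p,\varepsilon)$, $\varepsilon>0$, for which there are $u_j\in U\setminus\{0\}$ and $q_j\in\hat N_U(u_j)$ with*

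$$u_j\to0,\qquad q_j+\varepsilon\,u_j^T/|u_j|\to p.$$

*Then $\Gamma$ is covered by countably many graphs $\varepsilon=\gamma(p)$ of Lipschitz functions defined on subsets of $\mathbb R^m$.*

*Proof.* A subsequence of $\{u_j\}$ lies in one closed piece $U'$ of $U$, and $\hat N_U(u_j)\subset\hat N_{U'}(u_j)$. So we may assume that $U$ is convex or definable.

Let $U$ be convex. We may assume that $u_j/|u_j|\to e\in T_U(0)$. Then $q_j\to q=p-\varepsilon e^T\in\hat N_U(0)$. Since $q_ju_j\ge0$, we get $qe=0$ and $pe=\varepsilon$. For every $q'\in\hat N_U(0)$,

$$|p-q'|\ge(p-q')e\ge\varepsilon=|p-q|.$$

Thus $\varepsilon=\operatorname{dist}(p,\hat N_U(0))$, which is a Lipschitz function of $p$.

Let $U$ be definable. Then so is $\Gamma$. It suffices to show that its section over each $p$ is finite. Indeed, $C^1$ cell decomposition then represents $\Gamma$ as a finite union of graphs of $C^1$ functions on submanifolds, and such functions are locally Lipschitz.

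Suppose that the section over $p$ is infinite. Then it contains an interval. The set $U$ meets all small spheres $|u|=r$. For $\varepsilon$ in the interval, the infimum of $|q+\varepsilon u^T/r-p|$ over $u\in U$ with $|u|=r$ and $q\in\hat N_U(u)$ has lower limit zero as $r\downarrow0$. By the monotonicity theorem, it tends to zero. Definable choice gives definable functions $u(\varepsilon,r)\in U$ and $q(\varepsilon,r)\in\hat N_U(u(\varepsilon,r))$ such that $|u|=r$ and, with $e=u/r$,

$$\Delta:=q+\varepsilon e^T-p\to0\quad\text{as }r\downarrow0,\ \text{for each fixed }\varepsilon.$$

By cell decomposition, $u$ is $C^1$ on some rectangle $[\varepsilon_1,\varepsilon_2]\times(0,r_1)$ with $\varepsilon_1<\varepsilon_2$. Since $u$ takes values in $U$, we have $q\,\partial_ru=0$ and $q\,\partial_\varepsilon u=0$ there.

For fixed $\varepsilon$, the function $e$ is bounded and definable, so $r\,\partial_re\to0$. (Each coordinate has a limit, finite or not, and a nonzero limit would make $e$ unbounded.) As $\partial_ru=e+r\,\partial_re$, the first identity gives $qe\to0$. Together with the second identity and $e^T\partial_\varepsilon e=0$, this yields

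$$pe-\varepsilon\to0\quad(r\downarrow0),\qquad p\,\partial_\varepsilon e=-\Delta\,\partial_\varepsilon e.\tag{2.6}$$

For $\eta>0$, consider the set of $\varepsilon\in[\varepsilon_1,\varepsilon_2]$ at which $|\Delta|\le\eta$ and $|pe-\varepsilon|\le\eta$. Its measure tends to $\varepsilon_2-\varepsilon_1$ as $r\downarrow0$. By uniform finiteness, its number of components is bounded independently of $r$ and $\eta$. For small $r$ it therefore contains a closed interval of length $\ell>0$, where $\ell$ does not depend on $\eta$.

Again by uniform finiteness, each coordinate of $e(\cdot,r)$ has a bounded number of intervals of monotonicity. Hence the curves $e(\cdot,r)$ have lengths at most some constant $L$. Integrating the identity in (2.6) over the interval just found gives $\ell\le2\eta+L\eta$. This is false for small $\eta$. □

**Theorem 2.4.** *Let $(\mathbf u^*,\mathbf x^*)$ be weakly overtaking optimal, let Assumption B hold, and let all $U_k$ be tame. Then there is a nonzero multiplier such that $h_k\in N_{U_k}(u_k^*)$ for all $k\in\mathbb N$, and (1.1) holds for all $k$ with at most $d$ exceptions.*

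*Proof.* We keep Step 1 of the preceding proof. All the sets $V_0,\dots,V_N$ are tame. Let $\Gamma_k$ be the set associated with $V_k$ in Lemma 2.3.

Call a vector $\varepsilon=(\varepsilon_0,\dots,\varepsilon_N)$ with positive entries *bad* if, for some $\nu\in S^d$, the inclusion $(\nu D_k,\varepsilon_k)\in\Gamma_k$ holds for at least $d+1$ indices. For any fixed $d+1$ such indices, Lemma 2.3 confines the corresponding entries of $\varepsilon$ to a countable union of Lipschitz images of subsets of $S^d$. This union is a null set in $\mathbb R^{d+1}$. Hence there are arbitrarily small vectors $\varepsilon$ that are not bad. Fix one.

For $\eta>0$, let $v^\eta$ minimize

$$|\eta z_0-\Phi(v)|+\sum_{k=0}^N\varepsilon_k|v_k|$$

on the intersection of $V$ with a fixed small closed ball about zero. Comparison with $v=0$ gives $v^\eta=O(\eta)$. For small $\eta$ the ball constraint is therefore inactive, and $\Phi(v^\eta)\ne\eta z_0$ by (2.3). Let $\nu^\eta$ be the unit row vector in the direction of $\eta z_0-\Phi(v^\eta)$. Varying one component at a time, we obtain

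$$\nu^\eta\Phi'_{v_k}(v^\eta)-\varepsilon_k\,(v_k^\eta)^T/|v_k^\eta|\in\hat N_{V_k}(v_k^\eta)\qquad\text{if }v_k^\eta\ne0,$$

$$\nu^\eta\Phi'_{v_k}(v^\eta)\,w\le\varepsilon_k|w|\quad\text{for all }w\in T_{V_k}(0)\qquad\text{if }v_k^\eta=0.$$

Choose a sequence $\eta\to0$ along which $\nu^\eta\to\nu$ and the set $I=\{k:v_k^\eta\ne0\}$ is constant. For $k\in I$ we get

$$(\nu D_k,\varepsilon_k)\in\Gamma_k,\qquad\operatorname{dist}(\nu D_k,N_{V_k}(0))\le\varepsilon_k.$$

Since $\varepsilon$ is not bad, $I$ has at most $d$ elements. For $k\notin I$ we get $\nu D_kw\le\varepsilon_k|w|$ on $T_{V_k}(0)$.

Now let $\varepsilon\to0$ through vectors that are not bad, along a sequence for which $I$ is constant and $\nu$ converges. The limit $\nu\in S^d$ satisfies $\nu D_k\in N_{V_k}(0)$ for all $k$, and $\nu D_k\in\hat N_{V_k}(0)$ for $k\notin I$.

Since $C$ is a closed convex cone, $N_C(0)$ is its polar. As before, $\nu Q\in\Lambda_N$ then defines a nonzero multiplier with the required properties for $k<N$. Step 3 applies unchanged, because the cones $N_{U_k}(u_k^*)$ are closed. □

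Theorem 2.2 also gives information on the global maximum condition. Say that $u\in U_k$ is *visible* from $u_k^*$ if for all $x\in G$ and $t\in[0,1]$ there is $u'\in U_k$ with

$$f(k,x,u')=(1-t)f(k,x,u_k^*)+tf(k,x,u),$$

$$g(k,x,u')\ge(1-t)g(k,x,u_k^*)+tg(k,x,u).$$

The classical convexity hypotheses of [11, 13] require segments between all pairs of controls. Here only segments from $u_k^*$ are involved.

**Corollary 2.5.** *Let $(\mathbf u^*,\mathbf x^*)$ be weakly overtaking optimal and let Assumption B hold. Then there is a nonzero multiplier such that, for all $k$ with at most $d$ exceptions,*

$$H(k,x_k^*,u,\psi_{k+1},\lambda)\le H(k,x_k^*,u_k^*,\psi_{k+1},\lambda)\quad\text{for all $u$ visible from }u_k^*.$$

*Proof.* Let $\{u_{k,i}\}_{i\ge1}$ be dense in the set of controls visible from $u_k^*$. For an integer $M\ge1$, consider the problem whose control $t$ ranges over the union of the unit coordinate segments in $\mathbb R^M$. Its dynamics is

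$$f(k,x,u_k^*)+\sum_{i=1}^Mt_i\big(f(k,x,u_{k,i})-f(k,x,u_k^*)\big),$$

and its payoff is formed from $g$ in the same way.

Each admissible trajectory of this problem is admissible in the original one, with running payoffs at least as large. Hence $t\equiv0$ is weakly overtaking optimal, and Assumption B holds with the same data. Theorem 2.2 gives the desired inequality for $u_{k,1},\dots,u_{k,M}$ at all but $d$ instants. Let $M\to\infty$ as in Step 3, and use the continuity of $H$ in $u$. □

For periodic processes the exceptions can be removed altogether.

**Corollary 2.6.** *Let $f$ and $U_k=U$ be independent of $k$, let $U$ be tame, and let $g=\theta^kg^0(x,u)$ with $\theta>0$. Suppose that a weakly overtaking optimal process is periodic and its matrices $A_k$ are invertible. Then some nonzero solution $(\lambda,\psi)$ of the adjoint equation, with $\lambda\ge0$, satisfies (1.1) for all $k$.*

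*Proof.* Apply Theorem 2.2 together with Lemma 2.7(b) below. Let $\tau$ be a multiple of the period that exceeds all exceptional instants. The pair $(\lambda,\{\theta^{-\tau}\psi_{k+\tau}\}_{k\ge1})$ is again a nonzero solution of the adjoint equation. Its Hamiltonian derivatives are $\theta^{-\tau}h_{k+\tau}$, so it has no exceptional instants. □

It remains to discuss Assumption B. The manifolds $W_k$ account for instability: only the states on them need to be continued by $\mathbf u^*$. The sets $\Sigma_k$ account for oscillation of the truncated payoffs. Both effects contribute to $d$.

**Lemma 2.7.** *Assumption B holds in each of the following cases.*

(a) *Assumption A of [2] holds. That is, for each $k$ the trajectories $x^{k,\xi}$ stay in $G$ for all $\xi$ in a ball about $x_k^*$, and $\sum_{s\ge k}\sup_\xi|\partial_\xi g(s,x_s^{k,\xi},u_s^*)|<\infty$, the supremum being taken over that ball. Then $d=0$, and every nonzero multiplier is proportional to*

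$$\lambda=1,\qquad\psi_k=\sum_{s\ge k}a_sZ_{s,k}.$$

(b) *The matrices $A_k$ are invertible for all large $k$. Then $d=n$, and the transversality condition imposes no restriction.*

(c) *The map $f$ and the set $\tilde U_k=\tilde U$ do not depend on $k$, $g=\theta^kg^0(x,u)$ with $0<\theta\le1$, and $(x_k^*,u_k^*)\to(\bar x,\bar u)\in G\times\tilde U$. Then $d$ is the number of eigenvalues of $\bar A=f'_x(\bar x,\bar u)$ of modulus at least one, counted with multiplicity. The transversality condition is*

$$\psi_kw=\lambda\sum_{s\ge k}a_sZ_{s,k}w,\qquad w\in E_k,$$

*where $E_k$ is the subspace of codimension $d$ defined in (2.7) below.*

(d) *All $A_k$, $k\ge1$, are invertible. Moreover, on a neighborhood of $x_1^*$ the trajectories $x^{1,\xi}$ stay in $G$ and the gradients $(J_1^\omega)'$ are bounded uniformly in $\omega$. Then one can take $E_k=\mathbb R^n$, and for $\Sigma_k$ the convex hull of all limits of $(J_k^{\omega_j})'(\xi_j)$ with $\omega_j\to\infty$ and $\xi_j\to x_k^*$. Here $d=\dim\Sigma_1$, and nonzero multipliers have $\lambda>0$.*

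*Proof.* (a) Take for $W_k$ the open ball, and let $\Sigma_k$ consist of the sum of the series. Termwise differentiation gives (B1). The sums satisfy the adjoint equation with $\lambda=1$, which is (B2).

(b) Take $W_k=\{x_k^*\}$ and $\Sigma_k=\{0\}$.

(c) We use the sequence-space construction of stable manifolds [14]. Let $\pi$ be the spectral projection of $\bar A$ for the eigenvalues in the open unit disc. Choose $\kappa\in(0,1)$ greater than their moduli. Let $X$ be the space of sequences $y=\{y_j\}_{j\ge0}$ with finite norm $\sup_j\kappa^{-j}|y_j|$. The map

$$y\mapsto\big(\pi y_0,\{y_{j+1}-\bar Ay_j\}_j\big)$$

is an isomorphism of $X$ onto $\pi\mathbb R^n\times X$. To invert it, solve forward on the range of $\pi$ and backward on its kernel.

By uniform continuity of $f'_x$ on compact sets, the map

$$\mathcal F_k(y)=\big(\pi y_0,\{x^*_{k+j+1}+y_{j+1}-f(x^*_{k+j}+y_j,u^*_{k+j})\}_j\big)$$

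is $C^1$ near $0\in X$. It vanishes at zero, and $\mathcal F_k'(0)$ tends in norm to the above isomorphism as $k\to\infty$. For large $k$, the inverse function theorem gives a $C^1$ map $y(\zeta)=\mathcal F_k^{-1}(\zeta,0)$, defined for small $\zeta\in\pi\mathbb R^n$. Since $\pi y_0(\zeta)=\zeta$, the points $x_k^*+y_0(\zeta)$ form a submanifold $W_k$ of codimension $d$. Its tangent space is

$$E_k=\Big\{w:\ \sup_j\kappa^{-j}|Z_{k+j,k}w|<\infty\Big\}.\tag{2.7}$$

The total increment of the payoff is an absolutely convergent series, and a $C^1$ function of $y\in X$ near zero. Its derivative along $W_k$ is

$$\sigma_k(w)=\sum_{s\ge k}a_sZ_{s,k}w,\qquad w\in E_k.$$

Thus (B1) holds if $\Sigma_k$ consists of one linear extension of $\sigma_k$.

By (2.7), $w\in E_k$ if and only if $A_kw\in E_{k+1}$. The induced map $\mathbb R^n/E_k\to\mathbb R^n/E_{k+1}$ is therefore injective, and hence bijective. So is its transpose $E_{k+1}^\perp\to E_k^\perp$. Together with $\sigma_k(w)=a_kw+\sigma_{k+1}(A_kw)$, this gives (B2).

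(d) We have $J_k^\omega(\xi)=g(k,\xi,u_k^*)+J_{k+1}^\omega(f(k,\xi,u_k^*))$, and $f(k,\cdot,u_k^*)$ is a diffeomorphism near $x_k^*$. Hence the hypotheses at time 1 propagate to every $k$. The sets $\Sigma_k$ are nonempty and compact, and $\Sigma_k=\Sigma_{k+1}A_k+a_k$. This proves (B2).

For every $\varepsilon>0$, the gradient $(J_k^\omega)'(\xi)$ lies within $\varepsilon$ of $\Sigma_k$ when $\omega$ is large and $\xi$ is close to $x_k^*$. The mean value theorem gives (B1) on a small ball $W_k$. Finally, $\lambda=0$ in (2.1) forces $\psi=0$, since $E_k^\perp=\{0\}$. □

## 3. Examples

The first example shows that the bound $d$ is attained. The second shows that a restriction on the control sets is needed. The third compares Theorem 2.2 with the classical conditions. In all of them $x_0=0$, and the reference process is identically zero.

**Example 3.1.** Let $n=d\ge1$, and let $\mathcal D\subset\mathbb N$ be any set of $d$ instants. Put $N=1+\max\mathcal D$. Let $B$ be the matrix whose columns $c_0,\dots,c_d$ are the vertices of a nondegenerate simplex in $\mathbb R^d$ with $\sum c_i=0$.

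For $k\in\mathcal D$, let $U_k$ be the union of the $d+1$ unit coordinate segments in $\mathbb R^{d+1}$. For other $k$ let $U_k=\{0\}$. Denote by $s(u)$ the sum of the coordinates of $u$.

The kernel of $B$ is spanned by $(1,\dots,1)^T$. Hence there is $\gamma>0$ such that

$$|Bw|\ge\gamma\,s(w)\tag{3.1}$$

for every nonnegative vector $w$ with at least one zero coordinate. This applies to every nonnegative combination of the controls $u_k$, $k\in\mathcal D$, because there are only $d$ of them.

*Exceptions caused by instability.* Take

$$x_{k+1}=2x_k+Bu_k,\qquad g(k,x,u)=2^{-k}\Big(s(u)-M\frac{|x|^2}{1+|x|^2}\Big).$$

With $w=\sum_k2^{-k}u_k$, the positive part of the payoff is $s(w)\le2$, and $x_N=2^{N-1}Bw$. Suppose $w\ne0$, and let $j\ge0$ be the least integer with $2^j|x_N|\ge1$. The loss at time $N+j$ is at least

$$M2^{-N-j-1}\ge M2^{-N-1}\min\{1,|x_N|/2\}.$$

By (3.1), this exceeds $s(w)$ when $M$ is large. For such $M$, the zero process is the unique optimal one. Lemma 2.7(c) applies, with $d$ unstable eigenvalues.

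The adjoint equation gives $\psi_{k+1}=2^{-k}\psi_1$. At an instant $k\in\mathcal D$, condition (1.1) reads

$$\lambda+\psi_1c_i\le0,\qquad i=0,\dots,d.\tag{3.2}$$

Summing over $i$ gives $\lambda=0$. The numbers $\psi_1c_i$ are then nonpositive with sum zero, so $\psi_1=0$. Thus all $d$ prescribed instants are exceptional for every nonzero multiplier.

One may add state coordinates obeying $z_{k+1}=z_k/2$ and absent from the payoff. The transversality condition makes their adjoint components vanish. So the bound is attained for every pair $1\le d\le n$.

*Exceptions caused by oscillation.* Now take the linear problem

$$x_{k+1}=x_k+Bu_k,\qquad g(k,x,u)=s(u)+(\sigma_k-\sigma_{k-1})x.$$

Here $\sigma_k=0$ for $k<N$. For $k\ge N$, $\sigma_k$ runs periodically through the $2d$ coordinate row vectors multiplied by $\pm M$. With $w=\sum_ku_k$, we have $J^\omega=s(w)+\sigma_\omega Bw$ for $\omega\ge N$. By (3.1),

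$$\liminf_{\omega\to\infty}J^\omega=s(w)-M|Bw|_\infty\le0$$

when $M$ is large. Hence the zero process is weakly overtaking optimal, and Lemma 2.7(d) applies with $\dim\Sigma_1=d$. Since $\psi_1=\dots=\psi_N$, condition (1.1) on $\mathcal D$ is again (3.2). All $d$ instants are exceptional.

**Example 3.2.** Let $n=1$, $u=(p,q)$, and

$$x_{k+1}=x_k+p_k,\qquad g(k,x,u)=q-x^2.$$

Choose pairwise disjoint infinite sets $\mathcal N_k$ of positive integers, and define the compact sets

$$U_k=\{0\}\cup\{4^{-j}(\pm1,1):j\in\mathcal N_k\}.$$

Every admissible control has $\sum q_k\le1/3$. If it is not identically zero, the largest of the numbers $|p_k|$ exceeds the sum of all the others. Then $x_k$ has a nonzero limit, and $J^\omega\to-\infty$. So the zero process is optimal, and Lemma 2.7(b) applies with $d=1$.

The adjoint sequence is a constant $\psi$, and $T_{U_k}(0)=\{(p,|p|):p\in\mathbb R\}$. Condition (1.1) becomes $\lambda+|\psi|\le0$. It fails at every instant for every nonzero multiplier.

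Thus $R_{U_k}$ cannot be replaced by $T_{U_k}$ in Theorem 2.2, and tameness cannot be dropped from Theorem 2.4. The validity of (1.1) for arbitrary sets, established in [2] under Assumption A, is lost already for $d=1$, even if finitely many exceptions are allowed.

**Example 3.3.** Let $n=1$ and

$$x_{k+1}=x_k+(-1)^k(p_k-q_k^2),\qquad g(k,x,u)=q-x^2,$$

$$U_0=U_1=\{(p,q):p\ge0,\ q\ge0,\ pq=0\},\qquad U_k=\{0\}\quad(k\ge2).$$

Along the zero process the adjoint sequence is a constant $\psi$, and

$$h_0=(\psi,\lambda),\qquad h_1=(-\psi,\lambda).$$

Every tent of $U_0$ or $U_1$ at zero lies in one of the two half-axes. For each choice of tents, the classical condition (i) of Theorem 2.2 has a nonzero solution $(\lambda,\psi)$:

- $(1,0)$ if both tents are the $p$-axis;
- $(0,-1)$ for the $p$-axis at time 0 and the $q$-axis at time 1;
- $(0,1)$ whenever the tent at time 0 is the $q$-axis.

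The limiting normal condition also holds, with $(\lambda,\psi)=(1,0)$. So none of these conditions excludes the zero process, even when all of them are used together.

Now apply Theorem 2.2 with $d=1$, taking the $p$-axis as the tent at both instants. Condition (i) forces $\psi=0$, hence $\lambda>0$. Both instants then violate (ii), whereas only one exception is allowed. Therefore the zero process is not weakly overtaking optimal. Indeed, $q_0=q_1=t$ gives $x_2=0$ and the payoff $2t-t^4$, which is positive for small $t>0$.
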